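\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\title{Emergence Has a Critical Bandwidth: Partial Coupling and\\ the Cost of Discovering a Two-Bit Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent experiments found that reinforcement learning misses a working two-bit protocol
when two agents are partially coupled through physics, although it succeeds with no
coupling and with rigid coupling. We prove that this pattern holds in the worst case for
every efficient learner, and we find the law behind it. Model the coupling as $k$
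independent uses of a channel from the sender's state $X$ to the receiver's sensor $Y$,
and consider one-step tasks on which two bits achieve success near $1$ and silence about
$1/4$. Let $\chi=I(X;Y'\mid Y)$, where $Y'$ is a second, independent reading of the
sensor. With more than $\chi$ bits per coordinate, a polynomial-time learner solves every
such task. With fewer than $\chi/2$, no polynomial-time learner can guarantee any constant
gain over silence, assuming the randomized Exponential Time Hypothesis. For erasure and
bit-flip coupling the threshold is exactly $\chi$. In particular, if the receiver senses
each of $k$ state bits with probability $c$, efficient discovery needs $c(1-c)k$ bits, to
leading order, on tasks that two bits solve. We also determine the price of keeping the
two-bit channel. For every coupling, the optimal running time on tasks of size $N$ is
$N^{2^{(\nu+o(1))k}}$, where $\nu$ is the mutual information of $X$ and $Y$ minus their
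G\'acs--K\"orner common information.
\end{abstract}

\section{Introduction}

Two robots that hold one object learn about each other through it. Such information can
only improve the best protocol available to them. Yet it seems to make that protocol
harder to find. \citet{chauhan} gave an engineered sender and a learned sender the same
two bits in three arenas. The learned sender kept pace when the agents were uncoupled and
when they were rigidly coupled. Under partial coupling it could not be distinguished from
silence, while the engineered sender solved the task. Their runs all use PPO, and they
name the question of whether another learner or a longer budget closes the gap as their
main open problem.

We ask that question of all learners at once. By \emph{emergence} we mean that an
algorithm, given a task and no protocol, returns a protocol with high success. Which
physical couplings allow this to happen efficiently? Where it cannot happen at two bits,
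how much more bandwidth or computation does it take?

\paragraph{Why the middle is hard.} A listener needs a convention for each thing it
might sense. With no coupling, one convention serves everywhere. With rigid coupling,
the speaker knows what the listener senses, so each convention can be chosen separately.
In between, the speaker's symbol must work for all the observations the listener might
have. These sets of observations overlap, and the conventions become one large constraint
problem. Extra bits can cut that problem apart: the speaker imagines a sensor reading
$Y'$ and tells the listener which one it imagined, at a cost of $I(X;Y'\mid Y)$ bits per
coordinate. Our main theorem says that no learner can do substantially better.

\paragraph{Contributions:}
\begin{enumerate}
\item \textbf{A critical bandwidth for every coupling} (Section~\ref{sec:critical}).
The bandwidth at which polynomial-time emergence becomes possible lies between $\chi/2$
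and $\chi$, where $\chi=I(X;Y'\mid Y)$.
\item \textbf{An exact, all-or-nothing transition} (Section~\ref{sec:critical}). For
erasure and bit-flip coupling it equals $\chi$. The success an efficient learner can
guarantee jumps there from that of silence to nearly $1$.
\item \textbf{The exact cost at matched rate} (Section~\ref{sec:matched}). For every
coupling we determine the double exponent of the time needed at two bits. Polynomial time
is possible exactly when all the information the agents share is common to both.
\item \textbf{Hardness inside a prescribed physics} (Appendix~\ref{app:t1}). The
reduction does not get to choose who observes what, and it must survive a message of
linearly many bits. We handle both by turning any useful protocol into a graph that
remains connected when restricted to random codebooks.
\end{enumerate}

\section{Related work}

\paragraph{Emergent communication.} Protocols can be trained end to end
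\citep{foerster}, but a trained channel may have no effect on its receiver \citep{lowe}.
\citet{eccles} explain such failures by joint exploration. \citet{chauhan} introduced
coupling as the variable of interest, together with the matched-rate comparison that we
formalize. Their theorems describe optimal protocols, and their evidence about discovery
is experimental.

\paragraph{The nearest theorem, and what it leaves open.} \citet{bedaywi} study
interactive protocols whose transcript determines the action. For suitably normalized
rewards, if $R$ bits achieve some utility, they find in polynomial time a protocol with
$2^{O(R)}/\epsilon^2$ bits that comes within $\epsilon$ of it. They also prove that exact
optimality can require $2^{R-2}$ bits unless $\mathrm P=\mathrm{NP}$. Our protocols are
one-way, and our receiver acts on its own observation as well as the message. Moving to
their model adds the length of an action's name to $R$, which is then exponentiated. We
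show that no overhead depending only on $R$ and $\epsilon$ is possible in our setting,
already for $R=2$ and for merely beating silence. The overhead is instead set by the
coupling.

\paragraph{Complexity of team decisions.} Team decision problems are NP-hard
\citep{tsitsiklis} and Dec-POMDPs are NEXP-hard \citep{bernstein}. \citet{liu} give
hardness results and algorithms for learning to communicate, organized by information
structure. Those reductions design the observations along with the rewards. For a
prescribed distribution of observations, the closest results concern two-prover games
with independent questions \citep{aim} and approximation schemes for restricted
constraint graphs \citep{romero}. We know of no earlier lower bound that covers every
memoryless coupling or locates a critical bandwidth.

\paragraph{Borrowed techniques.} Spreading a near-linear PCP over random sets of
variables comes from birthday repetition \citep{aim}, and proving soundness through
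agreement of local assignments follows \citet{dinurman} and \citet{manurangsi}. Our
Lemma~\ref{lem:spectrum} is a form of the strong converse of \citet{agk}, proved by the
change of measure of \citet{tyagi}. Lemmas~\ref{lem:block} and~\ref{lem:connected} adapt
spectral sparsification \citep{spielman} and recursive sparse cuts \citep{kannan}. The
learner combines exhaustive sampling \citep{akk}, rejection sampling \citep{harsha} and
binning \citep{wz76}. A sender that samples possible receiver inputs appears in
\citet{ghazi}. The quantity $\nu$ below is a cryptographic monotone of \citet{wolf}.

\section{Method}

\subsection{Setting and theory}

A \emph{coupling} is a fixed distribution $P$ of a pair $(X,Y)$ on finite alphabets
$\cX\times\mathcal Y$. The sender observes its body state $\bX$ and the receiver observes
$\bY$, where $(\bX,\bY)$ consists of $k$ independent copies of $(X,Y)$.

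A \emph{task} specifies three more things. The first is the law, given $\bX$, of a private
observation $S$ of the sender, conditionally independent of $\bY$. The second is a finite
action set $\mathcal A$. The third is a reward $r(x,s,a)\in[0,1]$. A $B$-bit protocol is a
speaker $f(x,s)\in[2^B]$ and a listener $g(y,m)\in\mathcal A$, and its success is
\[
\E\, r\big(\bX,S,g(\bY,f(\bX,S))\big).
\]
Let $V_B$ be the best success with $B$ bits. Fix $\eta\in(0,1/16)$. A \emph{signaling
task} is one with
\[
V_2\ge1-\eta,\qquad V_0\le\tfrac14+\eta .
\]
Thus an engineered four-symbol code works, and a silent receiver must guess among four
options. Three results follow. Appendix~\ref{app:statements} states them in full and
Appendix~\ref{app:proofs} proves them. All lower bounds assume the randomized Exponential
Time Hypothesis (ETH).

\paragraph{T1: The Discovery Barrier:} At low bandwidth, beating silence on all
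signaling tasks takes time $N^{2^{\Omega(k)}}$, with an explicit constant in the exponent.

\paragraph{T2: Discovery from a Shared Context:} A learner can trade bandwidth for time
by sending a randomized summary of the body state along with a two-bit symbol.

\paragraph{T3: The Coupling Law:} These bounds determine the time needed at two bits.
They determine the bandwidth needed for polynomial time within a factor of two in
general, and exactly for erasures and bit flips.

\subsection{Coupling as the independent variable}

Let $Y'$ be drawn from $P(\cdot\mid X)$ independently of $Y$. Let $C$ be the common part
of $X$ and $Y$ \citep{gacs}: the connected component containing them in the bipartite
graph of the support of $P$. Each agent can compute $C$ alone. Define
\[
\chi=I(X;Y'\mid Y),\qquad \nu=I(X;Y\mid C)=I(X;Y)-H(C).
\]
A second reading is worthless if the sensor shows nothing, and also if the first reading
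showed everything. So $\chi$ measures how partial the coupling is.

We use two families with $X$ a uniform bit. Under \emph{erasure coupling}, $Y=X$ with
probability $c$ and $Y$ is blank otherwise. Under \emph{bit-flip coupling}, $Y$ is $X$
flipped with probability $\delta$.

\subsection{Rate and time accounting}

A \emph{learner} is a randomized algorithm that reads the task as an explicit table of
length $N\ge2^k$ and returns a protocol. Messages have fixed length. The learner
\begin{itemize}
\item has \emph{bandwidth} $b$ if its protocols use at most $bk+o(k)$ bits;
\item has \emph{cost} $e$ if it runs in time at most $N^{2^{ek+o(k)}}$, so that polynomial
time has cost $0$;
\item \emph{reaches} $p$ if, for all large $k$ and every signaling task, its protocol has
success at least $p$ with probability at least $2/3$.
\end{itemize}
Fix any target $p\in(1/4,\,1-8\eta]$. The \emph{critical bandwidth} $b^\star$ is the
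infimum of the bandwidths of polynomial-time learners that reach $p$. We write
$e^\star(b)$ for the infimum of the costs of learners that reach $p$ with bandwidth $b$.
None of our bounds on these quantities depends on $p$ or $\eta$.

\subsection{Controls}

The model excludes the usual explanations for a failure to learn.
\begin{itemize}
\item \textbf{Exploration and credit assignment.} The learner is centralized and knows
the whole task. Reinforcement learners are covered, because the table lets us simulate
their episodes and tabulate their policies.
\item \textbf{Capacity.} Two bits suffice by definition.
\item \textbf{Horizon.} There is one message and one action.
\item \textbf{A change of task.} The reward does not mention $\bY$, so the sensor can be
changed with everything else held fixed.
\end{itemize}

\section{Results}

\subsection{Critical bandwidth by coupling regime}
\label{sec:critical}

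For every coupling, T3 gives
\[
\tfrac12\, I(X;Y'\mid Y)\;\le\; b^\star\;\le\; I(X;Y'\mid Y).
\]
The upper bound is exact in every row of Table~\ref{tab:main}.

\begin{table}[h]
\caption{The two prices of discovery, with $h_2$ the binary entropy. In every row the task
itself needs only two bits.}
\label{tab:main}
\begin{center}
\begin{tabular}{lcc}
\toprule
\textbf{coupling} & \textbf{critical bandwidth} $b^\star$ & \textbf{cost at two bits}\\
\midrule
none ($Y$ independent of $X$) & $0$ & $0$\\
erasure, $0<c<1$ & $c(1-c)$ & $c$\\
bit flip, $0<\delta<1/2$ & $h_2(2\delta(1-\delta))-h_2(\delta)$ & $1-h_2(\delta)$\\
rigid ($Y=X$) & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\paragraph{The transition.} Take $c=1/2$ and $k$ large. With $0.26k$ bits, a
polynomial-time learner reaches $1-8\eta$. With $0.24k$ bits, no polynomial-time learner
reaches even $0.251$. The threshold is well below the $H(X\mid Y)k=0.5k$ bits needed to
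reveal the body state. The success of the optimal protocol shows no such transition,
since it is at least $1-\eta$ from two bits onward.

\subsection{The cost of matching the rate}
\label{sec:matched}

For every coupling, $e^\star(0)=\nu$. The upper bound uses exactly two bits, while the
lower bound allows $o(k)$ bits. This yields a dichotomy. If $X$ and $Y$ are independent
given their common part, an optimal two-bit protocol can be found in polynomial time. For
any other coupling, efficient learners need linearly many bits to beat silence.

Bandwidth and time trade off between these endpoints. For erasure coupling and
$0\le b<c(1-c)$,
\begin{equation}\label{eq:tradeoff}
\Big(\sqrt c-\sqrt{b/(1-c)}\Big)^2\;\le\; e^\star(b)\;\le\; c-b/(1-c).
\end{equation}

\subsection{The obstacle is joint discovery}

\paragraph{Warm starts.} Given the engineered listener $g$, the best speaker picks the
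$m$ that maximizes $\sum_yP(y\mid x)\,r(x,s,g(y,m))$. This takes polynomial time and has
success at least $1-\eta$. The best listener for the engineered speaker is equally easy
to compute. Our hard tasks therefore show the warm-start effect reported by
\citet{chauhan}: either half of the protocol yields the other.

\paragraph{Opening the side channel.} The hard tasks built for T1 have $V_0\le1/4$ under
any sensor. They remain signaling tasks when $\bY$ is replaced by $\bX$, because the
receiver can simulate its old sensor. The same reward tables then become solvable at two
bits in polynomial time.

\section{Discussion and limitations}

\begin{itemize}
\item \textbf{Worst-case rewards.} The coupling is arbitrary, but the hard rewards are
constructed. They have large action sets, with $k$ of order $\log\log N$. We rule out a
general remedy for the matched-rate gap. We do not prove that a particular MuJoCo arena
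is hard.
\item \textbf{A complexity assumption.} Some assumption is necessary: if
$\mathrm P=\mathrm{NP}$, optimal two-bit protocols can always be found efficiently.
\item \textbf{A simple physics.} The coupling is memoryless, the agents do not control
it, and communication is one-way. The learner of T2 is specific to this setting.
\item \textbf{Two gaps remain.} We have not removed the factor of two for general
couplings, and the bounds in \eqref{eq:tradeoff} meet only at the endpoints.
\end{itemize}

\section{Conclusion}

The bandwidth needed to run a protocol and the bandwidth needed to find one efficiently
are different quantities. The first can be two bits while the second grows with the
dimension of the physical coupling, at a rate governed by $I(X;Y'\mid Y)$. An engineered
sender at matched rate certifies only the first. The theory suggests an experiment:
widen the learned channel far past the engineered rate, and measure how the width at
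which learning recovers varies with the coupling.

\appendix

\section{Theorem statements and cited tools}
\label{app:statements}

The coupling $P$ is fixed and rational, with $|\cX|\ge2$ and marginals of full support. We
also write $P$ for its powers, marginals and conditionals. Logarithms are binary, and
$Z-X-Y$ denotes a Markov chain. The auxiliary channels and rates used by our algorithms
obey strict inequalities, so we may take them to be rational. Put $I=I(X;Y)$ and
\[
\rho(b)=\max\{I(X;Z):\ Z-X-Y,\ I(X;Z\mid Y)\le b\}.
\]
This is a reparametrization of the information bottleneck curve \citep{ww,tishby}.
Carath\'eodory's theorem bounds the alphabet of $Z$. By compactness, the maximum is
attained and the nondecreasing function $\rho$ is right-continuous.

\paragraph{T1 (the discovery barrier).} \emph{Assume randomized ETH. Let $\epsilon>0$,
$b\ge0$, $\sigma\in(0,1)$, and
\[
0\le e<\sigma\Big(I-\rho\Big(\frac b{1-\sigma}\Big)\Big).
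\]
Then no learner with bandwidth $b$ and cost $e$ reaches $1/4+\epsilon$.}

\paragraph{T2 (discovery from a shared context).} \emph{Let $Z$ be a finite random variable
with $(Z,Y')-X-Y$. For all $b>I(X;Z\mid Y)$ and $e>I(X;Y'\mid Z)$, some learner with
bandwidth $b$ and cost $e$ reaches $1-8\eta$. For $Z=Y'$ it runs in polynomial time. For
$Z=C$ it uses exactly two bits. With $b$ replaced by $\lceil25/\epsilon^2\rceil b$, the
same statements hold for attaining success $V_2-\epsilon$ on arbitrary tasks.}

\paragraph{T3 (the coupling law).} \emph{Assume randomized ETH. For every coupling:
\begin{enumerate}
\item[(a)] $\chi/2\le b^\star\le\chi$, and $b^\star=\chi$ for erasure and bit-flip coupling.
\item[(b)] $e^\star(0)=\nu$, and this remains true for learners restricted to two bits.
\item[(c)] $\chi=0$ if and only if $\nu=0$. In that case an optimal two-bit protocol for
any task can be computed in polynomial time.
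\end{enumerate}}

\paragraph{Cited tools.} Randomized ETH states that, for some $\delta>0$, no bounded-error
algorithm decides 3SAT on $n$ variables in time $2^{\delta n}$. Besides the inequalities
of Hoeffding, Chernoff and McDiarmid, we use four published results.
\begin{description}
\item[F1.] There are constants $\delta_0>0$ and $\Delta$ and a polynomial-time map from
3CNF formulas with $n_0$ clauses to 3CNF formulas with $n\le n_0\,\mathrm{polylog}\,n_0$
clauses, each variable occurring in between $1$ and $\Delta$ clauses. Satisfiable formulas
stay satisfiable. Unsatisfiable ones become \emph{far}: every assignment violates at least
$\delta_0n$ clauses \citep{dinur,py}. By sparsification \citep{ipz}, randomized ETH
therefore forbids distinguishing satisfiable from far formulas in time
$\exp(n^{1-\Omega(1)})$.
\item[F2.] Let $Q_1,\dots,Q_J$ be i.i.d.\ positive semidefinite forms in dimension $D$
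with mean $Q$, and suppose $Q_i\le RQ$. Then $J^{-1}\sum_iQ_i\ge Q/2$ except with
probability at most $D\exp(-J/(8R))$ \citep{tropp}.
\item[F3.] A finite reversible Markov chain with conductance $\Phi$ has second-largest
eigenvalue at most $1-\Phi^2/2$ \citep{sinclair}.
\item[F4.] Under bit-flip coupling, if $Z-X-Y$ and $H(X\mid Z)=h_2(a)$ with $a\le1/2$, then
$H(Y\mid Z)\ge h_2(a*\delta)$, where $a*\delta=a(1-\delta)+\delta(1-a)$ \citep{wz73}.
\end{description}

\section{Proofs}
\label{app:proofs}

\subsection{T1: a protocol that beats silence solves a formula}
\label{app:t1}

We attach the variables of a formula to body states through random codebooks. A listener
needs only the variables of the states it considers plausible, which keeps the task
small. A protocol that beats silence supplies local assignments to these variables. We
show that a short message cannot keep these assignments from joining into a global one.

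\paragraph{Parameters.} Since $\rho$ is monotone and right-continuous, we may assume
$\sigma=(d-1)/L$ for integers $2\le d\le L$, and fix constants $b_1>b$,
$\beta>b_1/(1-\sigma)$, $\gamma>0$ and $e_1$ with
\[
e<e_1<e_2:=\sigma\big(I-\rho(\beta)-3\gamma\big).
\]
Let $k=Lj$ with $j\to\infty$. Split $x\in\cX^k$ into blocks $x_1,\dots,x_L\in\cX^j$, and
likewise $y$. For $T\subseteq[L]$ write $x_T=(x_l)_{l\in T}$. Set
\[
\Gamma_0=2^{j(\rho(\beta)+\gamma)},\qquad J=\lceil2^{\gamma j}\Gamma_0\rceil .
\]

\subsubsection*{An information inequality}

\begin{lemma}\label{lem:spectrum}
There is $\zeta>0$ such that the following holds for all large $j$. If
$(U,W)\sim P^{\otimes j}$ and $Z$ is any finite variable with $Z-U-W$, then
\[
\Pr\Big[\frac{P(U\mid W,Z)}{P(U\mid W)}\le2^{\beta j}\ \text{ and }\
\frac{P(U\mid Z)}{P(U)}>\Gamma_0\Big]\le2^{-\zeta j}.
\]
\end{lemma}

\begin{proof}
Otherwise, along a sequence of $j$ and $Z$, the event has probability $2^{-o(j)}$. Let
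$\tilde P$ be the law conditioned on it. Then $D(\tilde P\|P)=o(j)$, and the same bound
holds for every marginal. So every subtuple $V$ of $(U,W,Z)$ satisfies
$\tilde H(V)=-\tilde\E\log P(V)+o(j)$.

Let $t$ be an independent uniform index in $[j]$. Since $P^{\otimes j}$ is a product, the
$\tilde P$-law of $(U_t,W_t)$ has divergence $o(1)$ from $P$. Hence
$-\tilde\E\log P(U,W)=jH(X,Y)+o(j)$, and similarly for $U$ and $W$ separately. The two
inequalities defining the event and the Markov property of $P$ now give
\begin{align*}
\tilde H(U\mid Z)&\le j\big(H(X)-\rho(\beta)-\gamma\big)+o(j),\\
\tilde H(U\mid W,Z)&\ge j\big(H(X\mid Y)-\beta\big)-o(j),\\
\tilde H(W\mid U,Z)&\ge jH(Y\mid X)-o(j).
\end{align*}
Put $Z^*=(t,Z,U_{<t})$. By the chain rule, and because conditioning reduces entropy,
\begin{gather*}
j\tilde H(U_t\mid Z^*)=\tilde H(U\mid Z),\qquad
j\tilde H(U_t\mid W_t,Z^*)\ge\tilde H(U\mid W,Z),\\
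j\tilde H(W_t\mid U_t,Z^*)\ge\tilde H(W\mid U,Z).
\end{gather*}
By Carath\'eodory's theorem, $Z^*$ can be replaced by a variable on an alphabet of fixed
size, preserving the law of $(U_t,W_t)$ and these three conditional entropies. A
subsequence converges to a triple $(X,Y,Z^\circ)$ with $(X,Y)\sim P$. The third inequality
forces $Z^\circ-X-Y$. The second gives $I(X;Z^\circ\mid Y)\le\beta$, and the first gives
$I(X;Z^\circ)\ge\rho(\beta)+\gamma$. This contradicts the definition of $\rho$.
\end{proof}

\subsubsection*{Connectivity inside random codebooks}

A \emph{frame} consists of a set $\Lambda\subseteq[L]$ of size $d$, a set
$\Omega\subseteq\cX^k$ with $P(\Omega)\ge k^{-3}$, and partitions $(\Pi_l)_{l\in\Lambda}$ of
$\cX^k$ such that:
\begin{enumerate}
\item[(i)] $x_{\Lambda\setminus l}$ is constant on each class of $\Pi_l$;
\item[(ii)] if $x\in\Omega$ lies in $K\in\Pi_l$, then
$P(K\cap\{\bX_l=x_l\})\le\Gamma_0P(x_l)P(K)$.
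\end{enumerate}
Two points are \emph{adjacent} if they share a class of some $\Pi_l$. Connectivity of a set
refers to the induced graph. For a measure $\mu$ on $\cX^k$, not necessarily normalized,
and a real function $\varphi$, define
\[
\Var_\mu(\varphi)=\min_{a\in\mathbb R}\|\varphi-a\|_\mu^2,\qquad
\cE^l_\mu(\varphi)=\min_\psi\|\varphi-\psi\|^2_\mu,\qquad
\cE_\mu=\sum_{l\in\Lambda}\cE^l_\mu .
\]
The norm is that of $L^2(\mu)$, and $\psi$ ranges over the $\Pi_l$-measurable functions.

\begin{lemma}\label{lem:block}
Fix a frame and $l\in\Lambda$. Let $\mu\ne0$ satisfy $\cE_\mu\ge\lambda\Var_\mu$ with
$0<\lambda\le1$, and
\begin{equation}\label{eq:spread}
\mu(K\cap\{x_l=u\})\le\Gamma P(u)\mu(K)\qquad\text{for all }K\in\Pi_l,\ u\in\cX^j .
\end{equation}
Draw $u_1,\dots,u_{J'}\in\cX^j$ independently from $P$. Put
$w(u)=|\{i:u_i=u\}|/(J'P(u))$ and $\mu'(x)=w(x_l)\mu(x)$. Then $\mu'\ne0$ and
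$\cE_{\mu'}\ge(\lambda/34)\Var_{\mu'}$, except with probability at most
$3|\cX|^k\exp(-J'\lambda/(32\Gamma))$.
\end{lemma}

\begin{proof}
For $\Pi_l$-measurable $\psi$ define
\[
\cF_\mu(\psi)=\min_\varphi\Big(\|\varphi-\psi\|_\mu^2+\sum_{l'\ne l}\cE_\mu^{l'}(\varphi)\Big).
\]
This is a positive semidefinite quadratic form, invariant under adding constants. At the
minimizer, $\cF_\mu(\psi)$ is at least $\|\varphi-\psi\|_\mu^2$ and at least
$\cE_\mu(\varphi)$. Therefore
\begin{equation}\label{eq:schur}
\Var_\mu(\psi)\le2\|\varphi-\psi\|_\mu^2+2\Var_\mu(\varphi)\le(4/\lambda)\cF_\mu(\psi).
\end{equation}

Let $\mu_u$ be the restriction of $\mu$ to $\{x_l=u\}$. By (i), each class of $\Pi_{l'}$
with $l'\neq l$ lies in one such set. The minimization thus splits over $u$, giving
\[
\cF_\mu=\sum_u\cF_{\mu_u},\qquad
\cF_{\mu'}=\frac1{J'}\sum_{i}\frac{\cF_{\mu_{u_i}}}{P(u_i)} .
\]
Taking $\varphi$ constant and using \eqref{eq:spread} and \eqref{eq:schur}, we get
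\[
\cF_{\mu_u}(\psi)/P(u)\le\Gamma\Var_\mu(\psi)\le(4\Gamma/\lambda)\cF_\mu(\psi).
\]
By F2, $\cF_{\mu'}\ge\cF_\mu/2$ except with probability
$|\cX|^k\exp(-J'\lambda/(32\Gamma))$.

For $K\in\Pi_l$ with $\mu(K)>0$, the ratio $\mu'(K)/\mu(K)$ is an average of $J'$
independent variables in $[0,\Gamma]$ with mean $1$. All these ratios lie in $[1/2,2]$
except with probability $2|\cX|^k\exp(-J'/(8\Gamma))$.

Suppose both events hold. Then $\mu'\ne0$. Given any $\varphi$, let $\psi$ attain
$\cE^l_{\mu'}(\varphi)$. Then
\[
\cE_{\mu'}(\varphi)\ge\cF_{\mu'}(\psi)\ge\tfrac\lambda8\Var_\mu(\psi)
\ge\tfrac\lambda{16}\Var_{\mu'}(\psi).
\]
Hence $\Var_{\mu'}(\varphi)\le2\|\varphi-\psi\|_{\mu'}^2+2\Var_{\mu'}(\psi)
\le(34/\lambda)\cE_{\mu'}(\varphi)$.
\end{proof}

For lists $D=(D_l)$ of blocks and $R\subseteq\cX^k$, write
$R(D)=\{x\in R:x_l\in D_l\text{ for all }l\in\Lambda\}$.

\begin{lemma}\label{lem:connected}
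Every frame has a set $R\subseteq\Omega$ with the following property. If the $D_l$ are
independent lists, each of at least $J$ independent draws from $P$, then $R(D)$ is nonempty
and connected with probability $1-o(1)$, uniformly over frames.
\end{lemma}

\begin{proof}
Starting from $\Omega$, apply the following rules until neither applies.
\begin{enumerate}
\item If the surviving part of a class $K$ is nonempty and has mass below $k^{-4}P(K)$,
delete it.
\item Suppose a component $R'$ of the surviving set has a subset $E$ with
$0<P(E)\le P(R')/2$ and
\[
\sum_{l\in\Lambda}\sum_{K\in\Pi_l}\min\{P(K\cap E),\,P(K\cap(R'\setminus E))\}<k^{-2}P(E).
\]
Then, in each class, delete the lighter of these two parts.
\end{enumerate}
Every application deletes a point, so the process stops. Rule 1 applies at most once to
each class and removes total mass at most $dk^{-4}$. For Rule 2, charge $k^{-2}P(x)$ to
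each $x\in E$. After the deletion, no survivor in $E$ is adjacent to a survivor outside
$E$. So a charged point is either deleted or the mass of its component at least halves.
Every point has mass $2^{-O(k)}$ and is therefore charged $O(k)$ times. The two rules
together remove only $O(1/k)P(\Omega)$.

Let $R$ be any final component, and let $\mu$ be $P$ restricted to $R$. A class $K$ that
meets $R$ has its whole surviving part in $R$, so $\mu(K)\ge k^{-4}P(K)$. With (ii), this
gives \eqref{eq:spread} for every $l\in\Lambda$, with $\Gamma=k^4\Gamma_0$.

Consider the reversible chain on $R$ that picks $l\in\Lambda$ uniformly and resamples
from $\mu$ within the current class of $\Pi_l$. Its Dirichlet form with respect to $\mu$
is $\cE_\mu/d$. Rule 2 does not apply, and $aa'/(a+a')\ge\min(a,a')/2$, so its conductance
is at least $k^{-2}/(2d)$. By F3, $\cE_\mu\ge\lambda_0\Var_\mu$ with
$\lambda_0=k^{-4}/(8d)$. This also holds trivially if $R$ is a single point.

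Apply Lemma~\ref{lem:block} to each $l\in\Lambda$ in turn, using the list $D_l$.
Reweighting block $l$ preserves \eqref{eq:spread} for every $l'\ne l$, because $w(x_l)$ is
constant on the classes of $\Pi_{l'}$. The total failure probability is at most
\[
3d|\cX|^k\exp\big(-\Omega(2^{\gamma j}k^{-8})\big)=o(1).
\]
The final measure $\mu''$ is nonzero, has support exactly $R(D)$, and satisfies
$\cE_{\mu''}\ge34^{-d}\lambda_0\Var_{\mu''}$. The indicator of a component of $R(D)$ has
$\cE_{\mu''}=0$, so it is constant on $R(D)$.
\end{proof}

\subsubsection*{The task}

Take a formula with $n$ clauses as in F1. Choose $j=\Theta(\log n)$ with
$|\cX|^k\le\sqrt n$. For each clause $i$ and block $l$, draw an independent list $D^i_l$ of
$J$ independent samples from $P$ on $\cX^j$. For a variable $v$, let $D^v_l$ be the
concatenation of the $D_l^i$ over the clauses containing $v$.

For $w\in\mathcal Y^j$ let $\mathcal T(w)=\{u:P(u\mid w)\ge2^{j(I-\gamma)}P(u)\}$, so that
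$P(\mathcal T(w))\le2^{-j(I-\gamma)}$. Define sets of variables
\begin{align*}
A(x_T)&=\{v:\ x_l\in D^v_l\text{ for all }l\in T\}\quad(|T|=d-1),
\qquad A(x)=\bigcup_{|T|=d-1}A(x_T),\\
\hat A(y)&=\{v:\ D^v_l\text{ meets }\mathcal T(y_l)\text{ for at least }d-1\text{ blocks }l\}.
\end{align*}
Put $q=\lceil kn2^{-e_2k}\rceil$. Since $e_2\le\log|\cX|$, we have
$n2^{-e_2k}\ge\sqrt n$. The task is as follows.
\begin{description}
\item[Private observation.] Independently of $(\bX,\bY)$, the sender sees a function
$h:\{0,1\}^q\to[4]$ whose values are uniform and $k^2$-wise independent. Concretely, $h$ is
a random polynomial of degree less than $k^2$ over $\mathbb F_{2^q}$, truncated to two
bits. Shorter inputs are padded with zeros.
\item[Actions.] An action is a pair $(\alpha,o)$, where $o\in[4]$ and $\alpha$ is a partial
assignment. The domain of $\alpha$ is empty or is some $\hat A(y)$ of size at most $q$. It
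must satisfy every clause whose variables all lie in that domain.
\item[Reward.] The reward is $1$ if $A(x)\subseteq\operatorname{dom}\alpha$ and
$o=h(\alpha|_{A(x)})$, and is $0$ otherwise.
\end{description}
The table can be built in time $2^{O(k^2q)}$, and $\log N=O(k^2q)$. Also $V_0\le1/4$,
because a silent receiver's action is independent of $h$ given $\bX$.

\paragraph{Satisfiable formulas.} For every $y$ and $v$, a union bound gives
\[
\Pr[v\in\hat A(y)]\le2^L\big(\Delta J2^{-j(I-\gamma)}\big)^{d-1}=O(2^{-e_2k}).
\]
So $|\hat A(\bY)|>q$ has probability $O(1/k)$ over the lists and $\bY$. By the law of large
numbers, with probability $1-o(1)$ we have $\bX_l\in\mathcal T(\bY_l)$ for all $l$, and then
$A(\bX)\subseteq\hat A(\bY)$.

Let $a^*$ be a satisfying assignment. The speaker sends $m=h(a^*|_{A(x)})$, and the
listener plays $(a^*|_{\hat A(y)},m)$; each acts arbitrarily if its set has more than $q$
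elements. Averaged over the lists, this protocol has success $1-o(1)$. By Markov's
inequality, the task is a signaling task with probability $1-o(1)$.

\subsubsection*{Far formulas}

We show that, with probability $1-o(1)$ over the lists, every protocol with $B\le b_1k$
bits has success less than $1/4+\epsilon$.

\paragraph{Step 1: the lists work for all frames at once.} The definition of a frame does
not involve the lists. For each frame, fix $R$ as in Lemma~\ref{lem:connected}. Call
clause $i$ \emph{bad} if $R(D^i)$ is empty, or if $R(D^v)$ is disconnected for one of its
variables $v$. Each clause is bad with probability $o(1)$. Changing the lists of one
clause affects the status of at most $3\Delta$ clauses. By McDiarmid's inequality, there
are fewer than $\delta_0n$ bad clauses except with probability $\exp(-\Omega(n))$.

Since $|\cX|^k\le\sqrt n$, there are at most $\exp(O(\sqrt n\log n))$ frames. So with
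probability $1-o(1)$, every frame has fewer than $\delta_0n$ bad clauses. Fix such lists.
Suppose, for a contradiction, that some protocol with $B\le b_1k$ bits has success at
least $1/4+\epsilon$. Let $M$ be its message, and let $\alpha(y,m)$ be the assignment in
its listener's action.

\paragraph{Step 2: local assignments.} Call $(x,m)$ \emph{frequent} if
$\Pr[M=m\mid\bX=x]\ge\epsilon2^{-B}/4$. The other pairs have total probability at most
$\epsilon/4$. For a frequent pair with $|A(x)|\le q$, let
\[
\mathcal L(x,m)=\Big\{\xi\in\{0,1\}^{A(x)}:\
\max_o\Pr[h(\xi)=o\mid x,m]\ge\tfrac14+\tfrac\epsilon2\Big\}.
\]
Let $\mathcal L(x,m)$ be empty for all other pairs.

We claim that $|\mathcal L(x,m)|<k^2$. If not, choose $k^2$ of its elements with their
maximizing values $o$, and let $\Xi$ be the fraction of them with $h(\xi)=o$. Given
$(x,m)$, the mean of $\Xi$ is at least $1/4+\epsilon/2$, so $\Xi\ge1/4+\epsilon/4$ with
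conditional probability at least $\epsilon/4$. Given only $x$, $\Xi$ is an average of
$k^2$ independent Bernoulli$(1/4)$ variables. Hoeffding's inequality gives
$\epsilon^22^{-B}/16\le\exp(-\epsilon^2k^2/8)$, which is false for large $k$.

Given $(\bX,M)$, the function $h$ is independent of $\bY$. The assumed success therefore
implies that $\alpha(\bY,M)$ extends a member of $\mathcal L(\bX,M)$ with probability at
least $\epsilon/4$. For each $x$, choose a message $\bar m(x)$ and an assignment
$\xi_x\in\{0,1\}^{A(x)}$ to maximize the probability, given $\bX=x$, that
$\alpha(\bY,\bar m(x))$ extends $\xi_x$. Write $\bar M=\bar m(\bX)$. Since $M-\bX-\bY$ and
$|\mathcal L|<k^2$, the event
\[
G=\{\alpha(\bY,\bar M)\text{ extends }\xi_{\bX}\}
\]
has probability at least $\epsilon/(4k^2)$.

\paragraph{Step 3: blocks about which the message says little.} For $T\subseteq[L]$, define
the random variable $F(T)=-\log P(\bar M\mid\bY,\bX_T)$. For $l\notin T$, Bayes' rule gives
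\begin{equation}\label{eq:bayes}
2^{F(T)-F(T\cup l)}=\frac{P(\bX_l\mid\bY,\bX_T,\bar M)}{P(\bX_l\mid\bY_l)} .
\end{equation}
We have $\E\,2^{F(T)}\le2^B$. Given $(\bY,\bX_T)=(y,x_T)$, the blocks outside $T$ are
independent. By \eqref{eq:bayes},
\[
\E\Big[2^{\sum_{l\notin T}(F(T)-F(T\cup l))-F(T)}\,\Big|\,y,x_T\Big]
\le\sum_mP(m\mid y,x_T)\sum_{(x_l)_{l\notin T}}\ \prod_{l\notin T}P(x_l\mid y,x_T,m)=1 .
\]
Put $\tau=\sqrt k$. By Markov's inequality, except with probability $O(2^{-\tau})$, every
$T$ satisfies
\[
\sum_{l\notin T}\big(F(T)-F(T\cup l)\big)\le F(T)+\tau\le B+2\tau .
\]
At such an outcome, choose $T$ of size $d-1$ with the largest $F(T)$. Then choose
$l_0\notin T$ with the smallest term in the sum, and put $\Lambda=T\cup l_0$. For every
$l\in\Lambda$,
\begin{equation}\label{eq:increment}
F(\Lambda\setminus l)-F(\Lambda)\le F(T)-F(\Lambda)\le\frac{B+2\tau}{L(1-\sigma)}
\le\beta j-\tau .
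\end{equation}
The last inequality holds for large $j$, because $B\le b_1Lj$ and $\beta>b_1/(1-\sigma)$.

\paragraph{Step 4: the protocol defines a frame.} For each fixed $\Lambda$ of size $d$ and
each $l\in\Lambda$, let
\[
Z_l=\big(\bX_{\Lambda\setminus l},\ \xi_{\bX}|_{A(\bX_{\Lambda\setminus l})}\big),\qquad
O_l=(\bY,\bX_{\Lambda\setminus l},\bar M).
\]
The variable $Z_l$ is a function of $\bX$, so $Z_l-\bX_l-\bY_l$. On $G$ it also equals a
fixed function $z(O_l)$, obtained by restricting $\alpha(\bY,\bar M)$.

For a value $o$ of $O_l$ with sensor block $y_l$, define
$Q(u\mid o)=\Pr[\bX_l=u\mid\bY_l=y_l,\,Z_l=z(o)]$, with value zero where undefined. Then
$\sum_uQ(u\mid o)\le1$, so $\E[Q(\bX_l\mid O_l)/P(\bX_l\mid O_l)]\le1$. Hence on $G$,
outside an event of probability $2^{-\tau}$,
\begin{equation}\label{eq:process}
P(\bX_l\mid\bY_l,Z_l)\le2^\tau P(\bX_l\mid O_l).
\end{equation}

Remove from $G$ the exceptional event of Step 3. For each of the boundedly many pairs
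$(\Lambda,l)$, also remove the exceptional event of \eqref{eq:process} and the event of
Lemma~\ref{lem:spectrum} for $(\bX_l,\bY_l,Z_l)$. This removes probability $O(2^{-\tau})$.
By pigeonhole, Step 3 selects one fixed $\Lambda$ on a remaining event $G'\subseteq G$ of
probability at least $k^{-3}$.

On $G'$, combining \eqref{eq:bayes}, \eqref{eq:increment} and \eqref{eq:process} gives
$P(\bX_l\mid\bY_l,Z_l)\le2^{\beta j}P(\bX_l\mid\bY_l)$ for all $l\in\Lambda$. The event of
Lemma~\ref{lem:spectrum} was removed, so $P(\bX_l\mid Z_l)\le\Gamma_0P(\bX_l)$ on $G'$.
Let $\Omega$ be the set of values that $\bX$ takes on $G'$, and let $\Pi_l$ be the
partition of $\cX^k$ induced by $Z_l$. We have shown that $(\Lambda,\Omega,(\Pi_l))$ is a
frame. Moreover, for $x\in\Omega$ some action extends $\xi_x$, so $\xi_x$ satisfies every
clause whose variables lie in $A(x)$.

\paragraph{Step 5: a global assignment.} Let $R$ be the set fixed for this frame in Step 1.
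If $x\in R(D^v)$, then $v\in A(x_{\Lambda\setminus l})$ for every $l\in\Lambda$, so every
$Z_l$ records the value $\xi_x(v)$. Adjacent points of $R(D^v)$ therefore give $v$ the same
value. When $R(D^v)$ is nonempty and connected, assign this common value to $v$. Assign
the other variables arbitrarily.

If clause $i$ is not bad, choose $x\in R(D^i)$. For each variable $v$ of the clause,
$x\in R(D^v)$, so $v\in A(x)$ and its assigned value is $\xi_x(v)$. Thus the clause is
satisfied. Fewer than $\delta_0n$ clauses are violated, contradicting that the formula is
far.

\subsubsection*{Assembly}

Suppose a learner with bandwidth $b$ and cost $e$ reaches $1/4+\epsilon$. Given a formula,
build the task and run the learner for $N^{2^{e_1k}}$ steps. Accept if it returns a
protocol with at most $b_1k$ bits and success at least $1/4+\epsilon$; the success can be
computed in time polynomial in $N$. Satisfiable formulas are accepted with probability at
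least $2/3-o(1)$, and far formulas with probability $o(1)$. The logarithm of the running
time is
\[
O(k^2q\,2^{e_1k})=O\big(k^3n\,2^{-(e_2-e_1)k}\big)=n^{1-\Omega(1)},
\]
because $k=\Theta(\log n)$. By F1, this contradicts randomized ETH. \qed

\subsection{T2: an imagined observation splits the search}

Let $Q$ be the law of $(X,Y,Y',Z)$, and also its $k$-fold power. Fix a small $\gamma>0$.

\paragraph{Rejection sampling.} Given laws $\pi,\pi'$ and $\Gamma\ge1$, scan
$\lceil k\Gamma\rceil$ independent draws from $\pi$. Accept a draw $z$ with probability
$\pi'(z)/(\Gamma\pi(z))$ if this is at most $1$, and reject it otherwise. Return the first
accepted draw, or the first draw if none is accepted. Each trial accepts with probability
at most $1/\Gamma$. So each $z$ with $\pi'(z)\le\Gamma\pi(z)$ is returned with probability
at least
\[
\frac{\pi'(z)}\Gamma\sum_{0\le i<\lceil k\Gamma\rceil}(1-1/\Gamma)^i\ge(1-\exp(-k))\,\pi'(z).
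\]
The output is thus within $\pi'\{\pi'>\Gamma\pi\}+\exp(-k)$ of $\pi'$ in total variation.

\paragraph{Contexts and landmarks.} Put $\Gamma_1=2^{k(I(X;Z)+\gamma)}$ and
$\Gamma_2=2^{k(I(X;Y'\mid Z)+\gamma)}$. Draw $J_1=\lceil k\Gamma_1\rceil$ \emph{contexts}
$z_i$ from $Q(z)$. For each $i$, draw $J_2=\lceil k\Gamma_2\rceil$ \emph{landmarks}
$y'_{i,u}$ from $Q(y'\mid z_i)$. For every $x$, use rejection sampling to choose a context
$i(x)$ with target $Q(z\mid x)$, and then one of its landmarks $u(x)$ with target
$Q(y'\mid x,z_{i(x)})$.

Write $\mathbf Z=z_{i(\bX)}$ and $\bY'=y'_{i(\bX),u(\bX)}$. Average over the learner's
randomness. By the law of large numbers, $(\bX,\bY,\bY',\mathbf Z)$ is within $o(1)$ of
$Q$ in total variation. Also $S$ is independent of $(\bY,\bY',\mathbf Z)$ given $\bX$.

\paragraph{The search.} Suppose for now that the receiver is told $i(x)$. Treat each context
$i$ separately. Enumerate all $|\mathcal A|^{4J_2}$ tables of actions
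$(a_{u,m})_{u\in[J_2],\,m\in[4]}$. A table defines a speaker on $\{x:i(x)=i\}$ by
\[
\hat m(x,s)\in\arg\max_m r(x,s,a_{u(x),m}).
\]
Compute the best listener for this speaker, and keep the table that contributes the most
success. There are $2^{O(k)}$ contexts, so the total time is $N^{4J_2+O(1)}$. This is cost
$e$ when $\gamma$ is small.

\paragraph{The value.} Let $(f,g)$ be an optimal two-bit protocol, and let $m^*=f(\bX,S)$.
The search does at least as well as the tables $a_{u,m}=g(y'_{i,u},m)$ with the listener
$g$. For these tables, $\hat m$ maximizes $r_m:=r(\bX,S,g(\bY',m))$. The triple
$(\bX,S,\bY')$ has nearly the law of $(\bX,S,\bY)$. On a signaling task, therefore,
\[
\E\,r_{m^*}\ge1-\eta-o(1),\qquad \sum_m\E\,r_m\le4V_0+o(1)\le1+4\eta+o(1).
\]
If $\hat m\ne m^*$, then $(1-r_{m^*})+\sum_{m\ne m^*}r_m\ge1$. This nonnegative quantity has
mean at most $6\eta+o(1)$. So $\Pr[\hat m\ne m^*]\le6\eta+o(1)$, and the expected success
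is at least $1-7\eta-o(1)$.

\paragraph{Sending the context.} Let
$\mathcal I(y)=\{i:Q(z_i\mid y)\ge2^{k(I(Y;Z)-\gamma)}Q(z_i)\}$. Then
$i(\bX)\in\mathcal I(\bY)$ with probability $1-o(1)$. Since
$I(X;Z)-I(Y;Z)=I(X;Z\mid Y)$,
\[
\E|\mathcal I(\bY)|\le J_12^{-k(I(Y;Z)-\gamma)}=O\big(k\,2^{k(I(X;Z\mid Y)+2\gamma)}\big).
\]
Give each context an independent uniform name of $\lceil k(I(X;Z\mid Y)+3\gamma)\rceil$
bits. The speaker sends $\hat m$ and the name of $i(x)$. With probability $1-o(1)$,
$i(\bX)$ is the unique member of $\mathcal I(\bY)$ with that name. The expected success
remains at least $1-7\eta-o(1)$, and the bandwidth is $b$ when $\gamma$ is small. By
Markov's inequality, one run attains $1-8\eta$ with probability at least $1/8-o(1)$. The
best of $20$ runs does so with probability at least $2/3$.

\paragraph{The two endpoints.} If $Z=Y'$, use each context as its own single landmark. Then
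$J_2=1$ and the time is polynomial. If $Z=C$, use the string of common parts as the
context. Both agents know it, so only $\hat m$ is sent.

\paragraph{Arbitrary tasks.} Choose contexts and landmarks $t=\lceil25/\epsilon^2\rceil$
times independently, and send all $t$ names (none if $Z=C$). Search separately for each
tuple of contexts, with tables indexed by its $tJ_2$ landmarks. The speaker now maximizes
the average reward over its $t$ selected landmarks.

Use the tables given by $g$ as before. Up to $o(1)$ in total variation, for each $(x,s,m)$
this average is an unbiased estimate of $\sum_yP(y\mid x)\,r(x,s,g(y,m))$ with variance at
most $1/(4t)$. The largest of the four absolute errors has mean at most $1/\sqrt t$. The
expected success is thus at least $V_2-2/\sqrt t-o(1)\ge V_2-\epsilon/2$. One run attains
$V_2-\epsilon$ with probability at least $\epsilon/2$, and we keep the best of
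$O(1/\epsilon)$ runs. \qed

\subsection{T3: where the two bounds meet}

Suppose $Z-X-Y$, and let $Y'$ be independent of $(Z,Y)$ given $X$. Then
\begin{equation}\label{eq:chi}
\chi\le I(X;Z\mid Y)+I(X;Y'\mid Y,Z)\le I(X;Z\mid Y)+I(X;Y\mid Z).
\end{equation}
The second inequality holds because
$H(Y'\mid Y,Z)-H(Y'\mid X)\le H(Y'\mid Z)-H(Y'\mid X)=I(X;Y\mid Z)$.

\paragraph{Part (a).} T2 with $Z=Y'$ gives $b^\star\le\chi$. If $\rho(b)<I$, then by
right-continuity the bound in T1 is positive for small $\sigma$, which excludes
polynomial time at bandwidth $b$. It remains to bound $b$ from below when $\rho(b)\ge I$.
In that case there is a $Z$ with $Z-X-Y$, $I(X;Z)\ge I$ and $I(X;Z\mid Y)\le b$.

For any coupling, $I(X;Y\mid Z)=I-I(X;Z)+I(X;Z\mid Y)\le b$. So \eqref{eq:chi} gives
$b\ge\chi/2$.

For erasure coupling, every $Z$ with $Z-X-Y$ has $I(X;Z\mid Y)=(1-c)I(X;Z)$. Hence
$\chi=c(1-c)$, and $b\ge(1-c)I=\chi$.

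For bit-flip coupling, write $H(X\mid Z)=h_2(a)$ with $a\le1/2$. From $I(X;Z)\ge I$ we get
$a\le\delta$. By F4,
\[
b\ge I(X;Z\mid Y)=H(Y\mid Z)-H(X\mid Z)\ge h_2(a*\delta)-h_2(a)
\ge h_2(\delta*\delta)-h_2(\delta)=\chi .
\]
The last inequality is data processing: $h_2(a*\delta)-h_2(a)$ equals $I(X;Z_a\mid Y)$,
where $Z_a$ is $X$ flipped with probability $a$, and $Z_\delta$ is a noisier version of
$Z_a$.

\paragraph{Part (b).} If $Z-X-Y$ and $I(X;Z\mid Y)=0$, then $P(z\mid x)=P(z\mid y)$ whenever
$P(x,y)>0$. So the law of $Z$ given $X$ depends only on $C$, and $I(X;Z)\le H(C)$. Taking
$Z=C$ shows that $\rho(0)=H(C)$. Letting $\sigma\to1$ in T1 gives $e^\star(0)\ge\nu$. T2
with $Z=C$ gives the reverse inequality with two bits.

\paragraph{Part (c).} Taking $Z=C$ in \eqref{eq:chi} gives $\chi\le\nu$. Conversely, if
$\chi=0$, then $Z=Y'$ shows that $H(C)=\rho(0)\ge I$, so $\nu=0$. When $\nu=0$, the
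posterior of $(\bX,S)$ depends on $\bY$ only through the string of common parts. Some
optimal listener therefore depends only on that string and the message. For each string,
enumerate the $|\mathcal A|^4$ listeners and compute the best speaker for each. \qed

\paragraph{The erasure trade-off.} Put $a=b/(1-c)$, so that $a<c$. Since
$\rho(b')\le b'/(1-c)$ for all $b'$, T1 gives
\[
e^\star(b)\ge\sup_{0<\sigma<1}\sigma\Big(c-\frac a{1-\sigma}\Big)=(\sqrt c-\sqrt a)^2 .
\]
For $b>0$, obtain $Z$ by erasing $Y'$ further, so that $Z=X$ with probability $a'<a$. Then
$I(X;Z\mid Y)=(1-c)a'<b$ and $I(X;Y'\mid Z)=c-a'$. Applying T2 and letting $a'\to a$ gives
$e^\star(b)\le c-a$. The case $b=0$ is part (b). This proves \eqref{eq:tradeoff}.

\end{document}
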